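\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\iu}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}

\title[Convex relaxation up to the spectral threshold]{Convex Relaxation for Fokker-Planck Converges Exponentially up to the Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Khoo and Lim relax the stationary Fokker-Planck equation to a hierarchy of convex programs for low-order marginals. They bound the error of the first level, assuming that the equilibrium is nearly a product and that all feasible points have nearly meanfield forces. We prove exponential convergence in the level, uniformly in the dimension, without either assumption. We impose the equation in zero-flux form and require the spectrum of the coupling matrix to have width $\eta<1$. After a Gaussian change of variables, every feasible point of level $K$ recovers the 1-marginals with root-mean-square error $O(\eta^K)$, for arbitrary one-body potentials. This covers dense spin glasses at fixed high temperature. Exponential convergence also holds in the original variables when the couplings have bounded row sums, however large the bound, and there the threshold $1$ is sharp.
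\end{abstract}

\maketitle

\section{Introduction}

The marginals of an equilibrium distribution satisfy linear equations that involve only marginals of slightly higher order. Together with positivity, these equations define a convex set containing the true marginals. Optimizing over this set gives certified bounds on local observables, and the bounds are useful only if the set is small. In this note we show that it shrinks exponentially with the order of the marginals, under a condition on the eigenvalues of the coupling matrix.

\subsection{Fokker-Planck equation}
Let $\Omega=\R/\mathbb Z$, and absorb the inverse temperature into the potential. We consider pairwise potentials on $\Omega^d$ whose interactions are expanded in $n$ basis functions per site:
\begin{equation}\label{eq:V}
V(x)=\sum_{i=1}^dV_i(x_i)+\tfrac12\Phi(x)^TJ\Phi(x),\qquad \Phi(x)=(\phi_i(x_i))_{i\in[d]}.
\end{equation}
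Here $V_i:\Omega\to\R$ and $\phi_i:\Omega\to\R^n$ are smooth, and $J$ is symmetric with $n\times n$ blocks $J_{ij}$. The equilibrium $\rho^\star\propto e^{-V}$ solves the stationary Fokker-Planck equation (FPE) $\nabla\cdot(\nabla\rho+\rho\nabla V)=0$.

Chen, Khoo and Lim \cite{CKL} introduced semidefinite relaxations of the FPE indexed by a level $K$. Their Theorem 1 treats $K=1$. It bounds the relative error of the 1-marginals by $(\sqrt2\eta_1+\eta_2)/(\lambda_1(1-\sqrt2\eta_1))$. Here $\lambda_1$ is the spectral gap of $\rho^\star$, $\eta_1$ bounds $\|\prod_i\rho_i^\star/\rho^\star-1\|_{H^1(\rho^\star)}$, and $\eta_2$ is an assumed bound on the non-meanfield part of the force at every feasible point. For a given $V$, this bound cannot be lowered by doing more computation. The hypothesis on $\eta_1$ is also restrictive: for $d/2$ independent copies of a correlated pair, $\eta_1$ grows exponentially in $d$.

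Related hierarchies have been studied for Ising spins. Cho and Sun \cite{CS} prove asymptotic convergence on lattices. The closest quantitative result is that of Fawzi and Fawzi \cite{FF}. Under spatial or temporal mixing, their linear programs have error exponentially small in the graph distance from the observable to the complement of a cluster. For clusters of $K$ sites in $\mathbb Z^D$ the rate is $\exp(-cK^{1/D})$, and on a complete graph there is no decay. Correlation rounding \cite{Ris,JKR} controls the free energy of dense models in terms of the Frobenius norm of $J$, which is too large in a spin glass.

The spectral condition we use comes from Bauerschmidt and Bodineau \cite{BB} and Eldan, Koehler and Zeitouni \cite{EKZ}, who derive functional inequalities from it. For recent work on partition functions of spin glasses, or under spectral conditions, see \cite{BHLLR,MR,Yi}. Those results concern the Gibbs measure itself, whereas a feasible point of a relaxation need not come from any measure.

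\subsection{Our contributions}
At equilibrium the flux $\nabla\rho+\rho\nabla V$ itself vanishes. Imposing this on the marginals strengthens the linear constraints of \cite{CKL} without adding unknowns. Let $\eta$ bound the width of the spectrum of $J$, normalized as in Assumption~\ref{as:spec}. We prove the following.
\begin{enumerate}
\item If $\eta<1$, the zero-flux relaxation for the Hubbard--Stratonovich field has error $O(\eta^K)$, with an explicit constant independent of $d$ and of the $V_i$. A level of order $\log(d/\delta)$ recovers every marginal of fixed order with pointwise relative error $\delta$ (Theorem~\ref{thm:main}).
\item If in addition the row sums of $J$ and the one-body data are bounded, no change of variables is needed. The error is $Ce^{-cK}$ in the norm used in \cite{CKL} (Theorem~\ref{thm:orig}). For every width greater than $1$, the error can stay bounded below up to a level proportional to $d$ (Proposition~\ref{prop:sharp}).
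\item The unmodified hierarchy of \cite{CKL} converges exponentially when the row sums are small (Theorem~\ref{thm:div}).
\end{enumerate}
To our knowledge, (1) and (2) are the first convergence results for such hierarchies under a spectral condition.

The proof compares a feasible point with an independent sample of the equilibrium. Their difference satisfies a linear equation with random complex coefficients, which we solve by a contraction that the semidefinite constraint can verify. The Gaussian transform is used as in \cite{BB}. Sum and difference variables are classical in correlation inequalities \cite{Leb}. The random coefficients come from writing the local-time weights of Brydges, Fr\"ohlich and Spencer \cite{BFS} as Fourier transforms.

\subsection{Organization}
Section~\ref{sec:hier} defines the relaxations. Section~\ref{sec:analysis} contains the theorems, their proofs and two examples. Section~\ref{sec:concl} states what remains open.

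\section{PDE hierarchies for the FPE}\label{sec:hier}

\subsection{Marginal relaxation}
A function has \emph{order $k$} if it is a sum of functions of at most $k$ sites each. At level $K\ge1$ the unknowns are probability densities $\rho_I$, for $I\subset[d]$ with $|I|\le2K$, consistent under marginalization. Integrating each summand against its marginal defines a linear functional $\pE$ on bounded functions of order $2K$. By consistency and inclusion--exclusion, its value does not depend on the decomposition. The hierarchy of \cite[Section 2.2]{CKL} consists of the semidefinite constraint and the marginalized FPE:
\begin{align}
\pE[F^2]&\ge0 &&\text{for real $F$ of order $K$},\label{eq:psd}\\
\pE[\Delta g-\nabla V\cdot\nabla g]&=0&&\text{for smooth $g=g(x_I)$, $|I|\le K$}.\label{eq:div}
\end{align}
The \emph{zero-flux relaxation} keeps \eqref{eq:psd} and replaces \eqref{eq:div} by
\begin{equation}\label{eq:flux}
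\pE[\partial_ig-g\,\partial_iV]=0\qquad\text{for smooth $g=g(x_I)$, $i\in I$, $|I|\le K$}.
\end{equation}
These are the Yvon--Born--Green equations. They hold for $\rho^\star$ and imply \eqref{eq:div}. Equivalently, $\rho_I\in W^{1,1}$ and $\partial_i\rho_I=-\rho_I\,\pE[\partial_iV\mid x_I]$, where the right side is computed from the densities $\rho_{I\cup j}$.

\subsection{Field relaxation}
In matrix expressions a scalar stands for that multiple of the identity. Let $c_0$ be the midpoint of the smallest and largest eigenvalues of $J$, and put
\[
T=2(J-c_0),\qquad A=\tfrac12(1-T),\qquad \mu_i=\exp\big(-V_i-\tfrac12(c_0+\tfrac12)|\phi_i|^2\big).
\]
Then $e^{-V}=e^{\Phi^TA\Phi/2}\prod_i\mu_i$, and $\|T\|$ is the width of the spectrum of $J$. Suppose $\|T\|<1$, so that $A\succ0$. For $h_i\in\R^n$ let
\[
Z_i(h_i)=\int e^{h_i\cdot\phi_i}\mu_i\,dx_i,\qquad \mu_i^{h_i}=e^{h_i\cdot\phi_i}\mu_i/Z_i(h_i),\qquad m_i=\nabla\log Z_i.
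\]
Draw $x\sim\rho^\star$ and then $h\sim\mathcal N(A\Phi(x),A)$. Given $h$, the $x_i$ are independent with densities $\mu_i^{h_i}$. The law of $h$ is
\begin{equation}\label{eq:U}
\pi\propto e^{-U},\qquad U(h)=\tfrac12h^TA^{-1}h-\sum_i\log Z_i(h_i).
\end{equation}
This is again an explicit pairwise potential. The \emph{field relaxation} is the program \eqref{eq:psd}, \eqref{eq:flux} for $U$. Its unknowns are consistent probability densities $p_I$ on $(\R^n)^I$ with finite second moments. We allow $F$ of linear growth in \eqref{eq:psd} and take $g$ compactly supported in \eqref{eq:flux}. The output is
\[
\hat\rho_S(x_S)=\int\prod_{i\in S}\mu_i^{h_i}(x_i)\,p_S(h_S)\,dh_S .
\]
The marginals of $\pi$ are feasible, and their output is $\rho^\star_S$.

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries and assumptions}
The main theorem has a single hypothesis.

\begin{assumption}\label{as:spec}
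The basis is scaled so that each $\phi_i(\Omega)$ has diameter at most $2$ if $n=1$, and at most $\sqrt2$ if $n\ge2$. With this scaling, $\lambda_{\max}(J)-\lambda_{\min}(J)\le\eta$ for some $\eta\in(0,1)$.
\end{assumption}

Since $\nabla m_i$ is a covariance matrix of $\phi_i$, the scaling gives $0\preceq\nabla m_i\preceq1$.

We first construct the random coefficients. Let $\tau_0,\tau_1,\dots$ be independent with density $\frac2\pi(1+\tau^2)^{-2}$, which has mean $0$ and variance $1$. For $r\in\R$ put
\[
\zeta_k=1+\iu\tau_k,\qquad a_k(r)=\frac{2}{r^2+\pi^2(k+\frac12)^2},\qquad \lambda(r)=\sum_{k\ge0}a_k(r)\zeta_k .
\]
The product formula for $\cosh$ gives $\sum_ka_k(r)=\tanh(r)/r$. Hence
\begin{equation}\label{eq:lam}
\Re\lambda(r)=\E\lambda(r)=\frac{\tanh r}{r}\le1,\qquad |\lambda(r)|\le\hat\lambda:=\sum_ka_k(0)|\zeta_k|,\qquad \E\hat\lambda^2\le2 .
\end{equation}
For $t\ge0$ one has $\E e^{t\lambda(r)}=\cosh\sqrt{r^2+2t}/\cosh r$, which is the link with \cite{BFS}. We need only the following identity.

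\begin{lemma}\label{lem:stein}
If $G$ is holomorphic and $O(1+|\lambda|)$ on $\Re\lambda<3/2$, then
\[
\frac{d}{dr}\big(\cosh r\;\E\,G(\lambda(r))\big)=r\cosh r\;\E[\lambda(r)G(\lambda(r))].
\]
\end{lemma}
\begin{proof}
Let $H$ be holomorphic near the half-plane $\Re\zeta\le1$ and $O(1+|\zeta|^2)$ on it. The residue at $\tau=\iu$ gives $\E H(\zeta_k)=H(0)+H'(0)$. This vanishes when $H=(\zeta-1)f+\zeta f'$. By Cauchy's estimate, $G'=O(1+|\lambda|)$ on $\Re\lambda\le1$. So we may take $f$ to be $G(\lambda(r))$ as a function of $\zeta_k$, and obtain $\E[(\zeta_k-1)G]=-a_k\E[\zeta_kG']$. Since $a_k'=-ra_k^2$,
\[
\frac{d}{dr}\E G=-r\sum_ka_k^2\,\E[\zeta_kG']=r\sum_ka_k\E[(\zeta_k-1)G]=r\,\E[\lambda G]-\tanh r\;\E G .
\]
Differentiation under the expectation is justified by $\E\hat\lambda^2<\infty$.
\end{proof}

\begin{lemma}\label{lem:couple}
For each site $i$ and $s\in\R^n$ there is a law $\Gamma_i^s$ of $\omega=(x,x',\tilde x,\tilde x')\in\Omega^4$, measurable in $s$, with the following properties. Both $(x,x')$ and $(\tilde x,\tilde x')$ have law $\mu_i^s\otimes\mu_i^s$. The vectors $v=\phi_i(x)-\phi_i(x')$ and $\tilde v=\phi_i(\tilde x)-\phi_i(\tilde x')$ satisfy $|v|^2+|\tilde v|^2\le4$.
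\end{lemma}
\begin{proof}
If $n\ge2$, take the two pairs equal. If $n=1$, translate $\phi_i$ into $[-1,1]$. For $t\ge1$, let $p$ and $q$ be the $\mu_i^s$-probabilities of the disjoint events $\phi_i<1-t$ and $\phi_i>t-1$. Then
\[
\mathbb P(|v|>t)\le2pq\le p^2+q^2\le\mathbb P(|v|\le2-t).
\]
Thus $\mathbb P(|v|>t)+\mathbb P(|v|>2-t)\le1$, and by symmetry this holds for all real $t$. So $|v|$ is stochastically dominated by $2-|v|$, and the quantile coupling gives $|v|+|\tilde v|\le2$. Sample the two pairs conditionally on these values.
\end{proof}

We now introduce the second replica. Because we will condition later, we allow any symmetric $T$ with $\|T\|\le\eta$, and an additional linear term in $U$. Let $h$ denote the variable of a feasible point $\pE$ of the field relaxation. Let $h'\sim\pi$, and write $h=s+z$, $h'=s-z$.

At each site put $w_\pm=(v\pm\tilde v)/2$ and $r_\pm=w_\pm\cdot z_i$. We consider only those $\omega$ with $|w_+|^2+|w_-|^2\le2$; by Lemma~\ref{lem:couple} they carry $\Gamma_i^{s_i}$. The vectors $v$ and $\tilde v$ have the same symmetric law, so
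\begin{equation}\label{eq:M}
M_i:=\frac{Z_i(s_i+z_i)Z_i(s_i-z_i)}{Z_i(s_i)^2}=\int\cosh(v\cdot z_i)\,d\Gamma_i^{s_i}=\int\cosh r_+\cosh r_-\,d\Gamma_i^{s_i}.
\end{equation}
Given $(s,z)$, attach \emph{marks} independently to the sites. At site $i$, draw $\omega_i$ from $M_i^{-1}\cosh r_+\cosh r_-\,d\Gamma_i^{s_i}$, and then draw $\lambda_\pm\sim\lambda(r_\pm)$ independently. Define
\[
\Lambda_i=\tfrac12\big(\lambda_+w_+w_+^T+\lambda_-w_-w_-^T\big),\qquad \Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_d).
\]
This matrix is complex symmetric, and $\Re\Lambda\preceq1$ by \eqref{eq:lam}.

Realize the marks at site $i$ as measurable functions of $(h_i,h_i')$ and of independent seeds, which include the $\tau_k$. From now on $\E$ means: apply $\pE$ in $h$, then average over $h'$ and the seeds. On any fixed set of $2K$ sites this is a true expectation. By \eqref{eq:psd}, $\E|F|^2\ge0$ for complex $F$ of order $K$, so Cauchy--Schwarz holds for such functions. Dot products of complex vectors are bilinear.

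Call a measurable function of the marks on $I$ \emph{admissible on $I$} if it is holomorphic in the $\lambda$'s on $\{\Re\lambda<3/2\}$, and bounded there by a constant times $1+\sum|\lambda|$.

\begin{lemma}\label{lem:lin}
If $G$ is admissible on $I$, $j\in I$ and $|I|\le K$, then
\begin{equation}\label{eq:lin}
\E\big[G\,\big((A^{-1}-\Lambda)z\big)_j\big]=0 .
\end{equation}
Moreover $\E[z^T(A^{-1}-1)z]\le nd/2$.
\end{lemma}
\begin{proof}
We have $\nabla_jU(h)-\nabla_jU(h')=2(A^{-1}z)_j-\nabla_{z_j}\log M_j$. The density $p_I(s+z)\pi_I(s-z)$ belongs to $W^{1,1}$, and both factors satisfy the zero-flux equation. Integrating by parts in $z_j$, with the other variables fixed, gives
\begin{equation}\label{eq:ibp}
\E\big[M_j^{-1}\nabla_{z_j}(M_jg)\big]=2\,\E\big[g\,(A^{-1}z)_j\big].
\end{equation}
This holds for measurable $g(s_I,z_I)$ that are $C^1$ in $z_j$, with $g$ and $\nabla_{z_j}g$ of at most linear growth. Indeed, the second moments allow us to remove a cutoff.

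Take $g=\E[G\mid s_I,z_I]$, which is bounded. Neither $\Gamma_j^{s_j}$ nor the law of the marks at other sites depends on $z_j$. Lemma~\ref{lem:stein}, applied in $r_+$ and in $r_-$, gives
\[
M_j^{-1}\nabla_{z_j}(M_jg)=\E\Big[G\sum_\pm\lambda_\pm r_\pm w_\pm\Bigm|s_I,z_I\Big]=2\,\E[G\Lambda_jz_j\mid s_I,z_I].
\]
The right side is $O(|z_j|)$ and $\nabla_{z_j}\log M_j$ is bounded. So \eqref{eq:ibp} applies and proves \eqref{eq:lin}.

For the last claim, let $g$ run over the coordinates of $z$ and sum:
\[
2\,\E[z^TA^{-1}z]=nd+\sum_j\E\big[z_j\cdot\big(m_j(s_j+z_j)-m_j(s_j-z_j)\big)\big]\le nd+2\,\E|z|^2.\qedhere
\]
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:spec}, every feasible point of the level-$K$ field relaxation satisfies
\begin{equation}\label{eq:main}
\Big(\frac1d\sum_{i=1}^d\|\hat\rho_i-\rho_i^\star\|_{L^1}^2\Big)^{1/2}\le\sqrt{\frac{32n}{1-\eta^2}}\;\eta^K .
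\end{equation}
Moreover, for every $S\subset[d]$ with $|S|=k<K$,
\begin{equation}\label{eq:sup}
\Big\|\log\frac{\hat\rho_S}{\rho_S^\star}\Big\|_\infty\le\frac{1+\eta}{1-\eta}\Big(2\sqrt k\,\epsilon+\frac{\epsilon^2}2\Big),\qquad \epsilon=\frac{\sqrt{32nd}}{(1-\eta^2)^{3/2}}\,\eta^{K-k+1}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a contraction.} Let $b=(b_i)$, where the entries of $b_i\in\mathbb C^n$ are admissible on $\{i\}$. We claim that
\begin{equation}\label{eq:key}
|\E[b\cdot z]|\le\eta^K\sqrt{\frac{2nd}{1-\eta^2}}\;\big(\E|b|^2\big)^{1/2}.
\end{equation}
Put
\[
y=(2-\Lambda)z,\qquad R=\Lambda(2-\Lambda)^{-1},\qquad u^{(l)}=(-RT)^l(2-\Lambda)^{-1}b .
\]
Then $R$ is symmetric and block diagonal, and $b\cdot z=u^{(0)}\cdot y$. Since $\Re\Lambda_i\preceq1$, we have $\|(2-\Lambda_i)^{-1}\|\le1$. Also $\|R_i\|\le1$, because
\[
|(2-\Lambda_i)\xi|^2-|\Lambda_i\xi|^2=4\,\xi^*(1-\Re\Lambda_i)\xi\ge0\qquad(\xi\in\mathbb C^n).
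\]
Both $(2-\Lambda_i)^{-1}$ and $R_i=2(2-\Lambda_i)^{-1}-1$ remain bounded and holomorphic for $\Re\lambda_\pm<3/2$. Hence each entry of $u^{(l)}_j$ is a sum of functions admissible on sets that contain $j$ and have at most $l+1$ sites.

For $l\le K-2$ we can therefore test \eqref{eq:lin} against $2Au^{(l)}$. Since $2A(A^{-1}-\Lambda)z=y+TRy$, this gives
\begin{equation}\label{eq:step}
\E[u^{(l)}\cdot y]=\E[u^{(l+1)}\cdot y].
\end{equation}
Furthermore,
\begin{equation}\label{eq:sos}
\eta^2|u^{(l)}|^2-|u^{(l+1)}|^2=(u^{(l)})^*(\eta^2-T^2)u^{(l)}+\sum_j\big|(1-R_j^*R_j)^{1/2}(Tu^{(l)})_j\big|^2 .
\end{equation}
The right side is a sum of squared moduli of functions of order $K$. So $u=u^{(K-1)}$ satisfies $\E|u|^2\le\eta^{2K-2}\E|b|^2$.

Finally, test \eqref{eq:lin} against $u$ itself:
\[
\E[b\cdot z]=\E[u\cdot y]=\E[u\cdot(2-A^{-1})z].
\]
We have $2-A^{-1}=-2T(1-T)^{-1}$ and $A^{-1}-1=(1+T)(1-T)^{-1}$, so
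\[
(2-A^{-1})^2\preceq\frac{4\eta^2}{1-\eta^2}(A^{-1}-1).
\]
Positivity and Lemma~\ref{lem:lin} give $\E|(2-A^{-1})z|^2\le2\eta^2nd/(1-\eta^2)$. Now \eqref{eq:key} follows from Cauchy--Schwarz.

\emph{Step 2: proof of \eqref{eq:main}.} Let $\psi_i:\Omega\to[-t_i,t_i]$ be measurable and put $f_i(h_i)=\int\psi_i\mu_i^{h_i}$. At site $i$ set
\[
\delta=\psi_i(x)-\psi_i(x'),\qquad\tilde\delta=\psi_i(\tilde x)-\psi_i(\tilde x'),\qquad \delta_\pm=(\delta\pm\tilde\delta)/2 .
\]
Exchanging $x$ and $x'$ changes the signs of both $\delta$ and $v$. Averaging over this exchange, and then over the two pairs, gives
\begin{align*}
f_i(h_i)-f_i(h_i')&=M_i^{-1}\int\delta\,e^{v\cdot z_i}\,d\Gamma_i^{s_i}=M_i^{-1}\int\delta\sinh(v\cdot z_i)\,d\Gamma_i^{s_i}\\
&=M_i^{-1}\int(\delta_+\tanh r_++\delta_-\tanh r_-)\cosh r_+\cosh r_-\,d\Gamma_i^{s_i}.
\end{align*}
By \eqref{eq:lam}, this says that
\begin{equation}\label{eq:obs}
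f_i(h_i)-f_i(h_i')=\E[b_i\cdot z_i\mid s_i,z_i],\qquad b_i=\delta_+\lambda_+w_++\delta_-\lambda_-w_- .
\end{equation}
We have $\delta_+^2+\delta_-^2\le4t_i^2$, $|w_+|^2+|w_-|^2\le2$ and $\E\hat\lambda^2\le2$, so $\E|b_i|^2\le16t_i^2$. Choose $t_i=\|\hat\rho_i-\rho_i^\star\|_{L^1}$ and $\psi_i=t_i\operatorname{sign}(\hat\rho_i-\rho^\star_i)$. Then $\E[b\cdot z]=\sum_it_i^2$, and \eqref{eq:key} gives \eqref{eq:main}.

\emph{Step 3: conditioning.} The law $\pi(\cdot\mid h_S)$ has the form \eqref{eq:U} up to a linear term, with $A^{-1}$ replaced by a principal submatrix. The spectrum of this submatrix lies in $[\frac2{1+\eta},\frac2{1-\eta}]$. It therefore equals $2(1-T')^{-1}$ for some $T'$ with $\|T'\|\le\eta$.

For $p_S$-almost every $h_S$, the densities $p_{S\cup I}/p_S$ are feasible for this conditional law at level $K-k$. To see this, multiply the test functions in \eqref{eq:psd} and \eqref{eq:flux} by functions of $h_S$, and use a countable dense family of test functions. Apply \eqref{eq:key} to the conditional problem with constant $b$:
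\[
\big|\pE[h_{S^c}\mid h_S]-\E_\pi[h_{S^c}\mid h_S]\big|\le2\eta^{K-k}\sqrt{2nd/(1-\eta^2)} .
\]
Let $q=p_S/\pi_S$. By the zero-flux equations, $\nabla q$ equals $-q\,(A^{-1})_{S,S^c}$ applied to this difference of means. An off-diagonal block has norm at most half the spectral width, which here is at most $2\eta/(1-\eta^2)$. Thus $|\nabla q|\le\epsilon q$ almost everywhere. Applying this to $\log(q+t)$ and letting $t\downarrow0$ shows that $q>0$ and that $\log q$ is $\epsilon$-Lipschitz.

\emph{Step 4: proof of \eqref{eq:sup}.} Let $\pi'\propto\pi\prod_{i\in S}\mu_i^{h_i}(x_i)$ be the true law of $h$ given $x_S$. Then $\hat\rho_S(x_S)/\rho_S^\star(x_S)=\pi'(q)$, while $\pi(q)=1$. The potentials of $\pi$ and $\pi'$ both have Hessian at least $A^{-1}-1\succeq\alpha:=\frac{1-\eta}{1+\eta}$. For such a measure $\nu$ and an $\epsilon$-Lipschitz $f$, the Bakry--\'Emery criterion and Herbst's argument give
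\[
0\le\log\nu(e^f)-\nu(f)\le\epsilon^2/(2\alpha);
\]
see \cite[Chapter 5]{BGL}. The gradients of the two potentials differ by $(\phi_i(x_i)-m_i(h_i))_{i\in S}$, which has norm at most $2\sqrt k$. Synchronous coupling of their Langevin dynamics gives $W_1(\pi,\pi')\le2\sqrt k/\alpha$. Taking $f=\log q$, we get $|\log\pi'(q)|\le(2\sqrt k\,\epsilon+\epsilon^2/2)/\alpha$.
\end{proof}

\subsection{The original variables}
The change of variables can be moved from the program into the proof when the force on each site is bounded. The bound need not be small.

\begin{assumption}\label{as:row}
For every $i$, the quantities $\|V_i\|_{C^1}$, $\|\phi_i\|_{C^1}$ and $\sum_j\|J_{ij}\|$ are at most $B$.
\end{assumption}

\begin{theorem}\label{thm:orig}
Under Assumptions~\ref{as:spec} and~\ref{as:row} there are $C,c>0$, depending only on $n,B,\eta$, such that every feasible point of \eqref{eq:psd}, \eqref{eq:flux} for $V$ satisfies
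\[
\frac1d\sum_{i=1}^d\Big\|\frac{\rho_i}{\rho_i^\star}-1\Big\|^2_{L^2(\rho_i^\star)}\le Ce^{-cK}.
\]
\end{theorem}

\begin{proof}
We construct an almost feasible point of the field relaxation at a level $k\le K$, and then repeat the contraction argument. Constants $C$ depend only on $n,B,\eta$.

\emph{Step 1: a signed extension.} Let $E_i$ denote integration in $x_i$, and set
\[
\tilde\rho=\sum_{|S|\le2K}\ \prod_{i\in S}(1-E_i)\rho_S .
\]
The $I$-marginal of this signed density equals $\rho_I$ when $|I|\le2K$. For every $I$ it has $L^1$ norm at most $3^{|I|}$.

For a Banach-valued function $H$ on $\Omega^d$ define
\[
\|H\|_*=\inf\Big\{\sum_S6^{|S|}\big(\sup\|H_S\|+\max_i\operatorname{Lip}_{x_i}H_S\big):\ H=\sum_SH_S(x_S)\Big\}.
\]
This norm is submultiplicative, and $\|(A\Phi)_i\|_*\le C$. The summands with $|S|<K$ obey \eqref{eq:psd} and \eqref{eq:flux} exactly. For the others, $3^{|S|}\le2^{-K}6^{|S|}$. So for scalar $H$, Hilbert-valued $H_\alpha$, and any matrix $Q\succeq0$,
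\begin{align}
|\tilde\rho(\partial_iH-H\partial_iV)|&\le C2^{-K}\|H\|_*,\label{eq:aflux}\\
\sum_{\alpha,\beta}Q_{\alpha\beta}\,\tilde\rho(\langle H_\alpha,H_\beta\rangle)&\ge-2^{1-K}\sum_{\alpha,\beta}|Q_{\alpha\beta}|\,\|H_\alpha\|_*\|H_\beta\|_* .\label{eq:apsd}
\end{align}

\emph{Step 2: adding the field.} Let $\tilde\pi(dx,dh)=\tilde\rho(x)\,dx\;\mathcal N(A\Phi(x),A)(dh)$. For $F=\sum_IF_I(h_I)$ of order $k$, put $[F]=\sum_I\sup|F_I|e^{-\sum_{i\in I}|h_i|}$. We claim that for such functions, and for $|\psi|\le1$ and $i\in I$,
\begin{align}
\big|\tilde\pi\big((\psi(x_i)-\mu_i^{h_i}(\psi))F_I\big)\big|&\le C^k2^{-K}[F_I],\label{eq:a}\\
\sum_{\alpha,\beta}Q_{\alpha\beta}\,\tilde\pi(\bar F_\alpha F_\beta)&\ge-C^k2^{-K}\sum_{\alpha,\beta}|Q_{\alpha\beta}|[F_\alpha][F_\beta],\label{eq:b}\\
|\tilde\pi(|F|^2)|&\le C^k[F]^2.\label{eq:c}
\end{align}
Let $a=(1-\eta)/2$ and $\xi\sim\mathcal N(0,A-a)$. Given $(x,\xi)$, we may take the $h_i$ independent with laws $\mathcal N(\ell_i+\xi_i,a)$, where $\ell_i=(A\Phi(x))_i$. The square root of this density is the unit vector $e_i\in L^2(\R^n)$ given by
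\[
e_i(h_i)=(2\pi a)^{-n/4}e^{-|h_i-\xi_i|^2/4a}\exp\Big(\frac{(h_i-\xi_i)\cdot\ell_i}{2a}-\frac{|\ell_i|^2}{4a}\Big).
\]
For each fixed $t\ge0$,
\begin{equation}\label{eq:e}
\|e^{t|\cdot|}e_i\|_*\le C_te^{t|\xi_i|},\qquad \E_\xi\prod_{i\in I}e^{t|\xi_i|}\le C_t^{|I|}.
\end{equation}
The first bound follows by expanding the last exponential in a power series and using $\|\ell_i\|_*\le C$. The second follows from $\operatorname{Cov}\xi\preceq1$, which gives $\E e^{|\xi_I|^2/4}\le2^{n|I|/2}$.

To prove \eqref{eq:a}, define the periodic function
\[
\chi(x_i,h_i)=\frac1{\mu_i^{h_i}(x_i)}\int_0^{x_i}\big(\psi-\mu_i^{h_i}(\psi)\big)\mu_i^{h_i} .
\]
It satisfies $|\chi|+|\partial_{x_i}\chi|\le Ce^{C|h_i|}$. Let $H(x)$ be the average of $\chi F_I$ under $\mathcal N(A\Phi(x),A)$. Then $H=\E_\xi\langle\otimes_{j\in I}e_j,\chi F_I\otimes_{j\in I}e_j\rangle$, so \eqref{eq:e} gives $\|H\|_*\le C^k[F_I]$. The logarithmic derivative of the Gaussian density in $x_i$ is $\phi_i'\cdot(h_i-\ell_i)$, and $-\partial_iV=(\log\mu_i)'+\phi_i'\cdot\ell_i$. Their sum is $(\log\mu_i^{h_i})'$. Hence $\partial_iH-H\partial_iV$ is the Gaussian average of $(\psi-\mu_i^{h_i}(\psi))F_I$, and \eqref{eq:aflux} gives \eqref{eq:a}.

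For the other two bounds, adjoin to $L^2(\R^n)$ an orthogonal unit vector $e_\circ$. The reflection $O_i=1-(e_i-e_\circ)(e_i-e_\circ)^*$ sends $e_i$ to $e_\circ$, and $\|O_i\|_*\le C$. Set
\[
\Xi(F)=\Big(\bigotimes_{i=1}^dO_i\Big)\Big(F\bigotimes_{i=1}^de_i\Big).
\]
Then $\langle\Xi(F),\Xi(F')\rangle$ is the conditional mean of $\bar FF'$ given $(x,\xi)$. Every tensor factor of $\Xi(F_I)$ outside $I$ is the constant $e_\circ$. So \eqref{eq:e} gives $\E_\xi\|\Xi(F)\|_*^2\le C^k[F]^2$, which implies \eqref{eq:c}. Applying \eqref{eq:apsd} and averaging over $\xi$ gives \eqref{eq:b}.

\emph{Step 3: the contraction with errors.} Define $\E$ as before, with the $h$-marginal of $\tilde\pi$ in place of $\pE$. Differentiating the Gaussian density gives
\[
\nabla_{h_j}\tilde\pi+\tilde\pi\nabla_jU=(\phi_j(x_j)-m_j(h_j))\,\tilde\pi .
\]
By \eqref{eq:a}, the marginals of $h$ on at most $k$ sites satisfy the zero-flux equations with a residual of $L^1$ norm at most $C^k2^{-K}$. The proof of \eqref{eq:lin} is linear in the density. So \eqref{eq:lin} now holds with error at most $C^k2^{-K}\sup|g|$, where $g$ is the average of $G$ over the marks.

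Take $\psi_i=\operatorname{sign}(\rho_i-\rho_i^\star)$, and take $b$ from \eqref{eq:obs}. The absolute row sums of $T$ and $A$ are at most $C$. Expanding $u^{(l)}$ over walks therefore shows that $[u_j^{(l)}]$ has $L^2$ norm at most $C^{l+1}$ with respect to the seeds. The same expansion bounds the sum of the quantities $\sup|g|$ by $dC^k$. Also $[y_j]$ has $L^2$ norm at most $C$ with respect to $h'$ and the seeds, since $h_j'$ is a bounded vector plus a Gaussian of covariance at most $1$.

Write $\mathcal E$ for any quantity bounded by $dC^k2^{-K}$, and let $u=u^{(k-1)}$. By \eqref{eq:a}, \eqref{eq:obs} and the perturbed form of \eqref{eq:step},
\[
\sum_i\|\rho_i-\rho_i^\star\|_{L^1}=\Re\E[u\cdot y]+\mathcal E .
\]
By \eqref{eq:c} at order one, $\E|u^{(0)}|^2\le Cd$ and $\E|y|^2\le Cd$. Apply \eqref{eq:b} to \eqref{eq:sos}, with $Q=\eta^2-T^2$ and with $Q=1$. The absolute entries of each matrix sum to at most $Cd$, so $\E|u|^2\le Cd\eta^{2k}+\mathcal E$. Applying \eqref{eq:b} to $|\eta^{-k/2}\bar u-\eta^{k/2}y|^2$ gives
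\[
2\Re\E[u\cdot y]\le\eta^{-k}\E|u|^2+\eta^k\E|y|^2+\mathcal E\le Cd\eta^k+\mathcal E .
\]
Choose $k=\lceil c'K\rceil$ with $c'$ small. Then $\sum_i\|\rho_i-\rho_i^\star\|_{L^1}\le Cde^{-cK}$.

Finally, \eqref{eq:flux} gives $|\rho_i'|\le C\rho_i$. So $\rho_i$, and likewise $\rho_i^\star$, lies between $1/C$ and $C$. Hence $\|\rho_i/\rho_i^\star-1\|_{L^2(\rho_i^\star)}^2\le C\|\rho_i-\rho_i^\star\|_{L^1}$.
\end{proof}

\subsection{The divergence form}
For weak interactions, the equations \eqref{eq:div} of \cite{CKL} suffice, even without \eqref{eq:psd}. The argument is an iteration of Kirkwood--Salsburg type; see \cite{Lac} for a related use of the equations for the marginals of a mean field Gibbs measure. In this subsection $V=\sum_iV_i+\sum_{\{i,j\}}V_{ij}$ is any smooth pairwise potential. Let $\kappa>0$ be a common lower bound on the spectral gaps of the one-dimensional measures $\nu_i\propto e^{-V_i}$.

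\begin{theorem}\label{thm:div}
Suppose $\theta:=\kappa^{-1/2}\max_i\sum_{j\ne i}\|\partial_iV_{ij}\|_\infty\le1/10$. Every consistent family of smooth probability densities $(\rho_I)_{|I|\le K+1}$ that solves \eqref{eq:div} satisfies
\[
\max_i\|(\rho_i-\rho_i^\star)/\nu_i\|_{L^2(\nu_i)}\le4(3\theta)^{K-1}.
\]
\end{theorem}
\begin{proof}
Norms are taken in $L^2(\otimes_i\nu_i)$. Let $r_I=\rho_I/\prod_{i\in I}\nu_i=\sum_{S\subset I}N_S$ be the Hoeffding decomposition, so that $N_S(x_S)$ has mean zero in each of its variables. By consistency, $N_S$ does not depend on $I$. Put $n_k=\max_{|S|\le k}\|N_S\|$ and $L_0=\sum_i(-\partial_i^2+V_i'\partial_i)$.

For $1\le|I|=k\le K$, test \eqref{eq:div} with $g=L_0^{-1}N_I$:
\[
\|N_I\|^2=-\sum_{i\in I}\sum_{j\ne i}\pE[\partial_iV_{ij}\,\partial_ig].
\]
The function $\partial_iV_{ij}\partial_ig$ is orthogonal to $N_S$ unless $I\setminus\{i,j\}\subset S\subset I\cup\{j\}$. This leaves four orthogonal terms. Also $\sum_i\|\partial_ig\|\le\sqrt k\|\nabla g\|\le\kappa^{-1/2}\|N_I\|$. Hence
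\begin{equation}\label{eq:KS}
\|N_I\|\le2\theta\,n_{k+1}.
\end{equation}
In particular $n_k\le\max\{1,(2\theta)^{K-k}n_K\}$.

Next test with $g=r_I$, where $|I|\le K$. Positivity of the marginals gives $\|\nabla r_I\|\le\theta\sqrt{\kappa K}\,\|r_I\|$. Therefore $\sum_{S\subset I}|S|\,\|N_S\|^2\le\theta^2K\|r_I\|^2$, and the sets with $|S|\le K/2$ carry at least half of $\|r_I\|^2$. Thus
\[
n_K^2\le2^{K+1}\max\{1,(2\theta)^Kn_K^2\}.
\]
Since $2(4\theta)^K<1$, we get $n_K^2\le2^{K+1}$. The same bound holds for $\rho^\star$.

The proof of \eqref{eq:KS} did not use positivity, so it applies to the family $\rho_I-\rho^\star_I$, whose constant component is zero. Iterating it bounds the one-site components of this family by $(2\theta)^{K-1}\cdot2\cdot2^{(K+1)/2}\le4(3\theta)^{K-1}$.
\end{proof}

\subsection{Examples}
We first take Gaussian couplings in the scaling of \cite[Section 4.3]{CKL}. Fix $n$ and normalize the basis as in Assumption~\ref{as:spec}. Let $J_{ii}=0$, and let the entries of the blocks $J_{ij}$, $i<j$, be independent $\mathcal N(0,\sigma^2/(d-1)^2)$. The perturbative argument in \cite{CKL} requires $\sigma=o(\sqrt d)$.

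For $\sigma=\sigma_0\sqrt d$, the spectral width of this Wigner matrix tends to $4\sqrt n\,\sigma_0$ in probability. So if $4\sqrt n\,\sigma_0<\eta<1$, Theorem~\ref{thm:main} applies with probability tending to one, simultaneously for all one-body potentials. Level $O(\log(1/\delta))$ then gives error $\delta$, independently of $d$, although the row sums of $J$ are of order $\sqrt d$.

The second example shows that the threshold in Theorem~\ref{thm:orig} cannot be raised. It uses the classical fact that changing an integration contour produces new solutions of integration-by-parts equations.

\begin{proposition}\label{prop:sharp}
For every $\gamma>1$ there are $B,c>0$ such that the following holds for all large $d$. There is a potential with $n=1$, $|\phi_i|\le1$ and spectral width $\gamma$, satisfying Assumption~\ref{as:row}, for which every level $K\le cd$ has a point satisfying \eqref{eq:psd}, \eqref{eq:div} and \eqref{eq:flux} with $\|\rho_i-\rho_i^\star\|_{L^1}\ge c$ for all $i$.
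\end{proposition}
\begin{proof}
Take $\phi_i=\phi=\cos2\pi x$, $J=-\frac\gamma d\mathbf 1\mathbf 1^T$ and $V_i=-N\cos4\pi x$. By symmetry $\rho_i^\star(\phi)=0$. Let $\nu\propto e^{-V_i}$ and $\nu^t\propto e^{t\phi}\nu$ be probability densities, and put $Z(t)=\nu(e^{t\phi})$ and $f(t)=e^{-t^2/2\gamma}Z(t)$.

As $N\to\infty$, $Z\to\cosh$ locally uniformly on $\mathbb C$, and $Z$ is real on the imaginary axis. The limit of $f$ exceeds $1$ somewhere on $(0,\infty)$ and has modulus at most $1$ on $[0,\iu\pi/2]$. So for a fixed large $N$ there are a zero $\iu y_0$ of $Z$, a compact interval $D\subset(0,\infty)$ of positive length, and numbers $1\le f_0<f_1$, such that $|f|\le f_0$ on $[0,\iu y_0]$ and $f\ge f_1$ on $D$. Define
\[
\varrho=\varrho_0+\varrho_+=\Re\Big(\int_{\iu y_0}^0+\int_0^\infty\Big)e^{-dt^2/2\gamma}\prod_je^{t\phi(x_j)}\nu(x_j)\,dt .
\]
Integration by parts in $t$ shows that $\partial_i\varrho+\varrho\,\partial_iV$ is a constant multiple of
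\[
\phi'(x_i)\Re\prod_je^{\iu y_0\phi(x_j)}\nu(x_j).
\]
This integrates to zero in any $x_j$ with $j\ne i$, because $Z(\iu y_0)=0$. So the marginals of $\varrho$ satisfy \eqref{eq:flux} for $K<d$.

Let $F\ge0$ have order $2K$. For $y\in[0,y_0]$ and $t\in D$, write $e^{y^2/2\gamma}e^{\iu y\phi}\nu=(f(\iu y)+\chi)\nu^t$. Here $\nu^t(\chi)=0$ and $|\chi|\le C$. In the $d$-fold product, terms with more than $2K$ factors $\chi$ integrate to zero against $F$. Hence, for every $t\in D$,
\[
|\varrho_0(F)|\le y_0f_0^d\sum_{l\le2K}\binom dlC^l\;(\nu^t)^{\otimes d}(F).
\]
On the other hand, $\varrho_+(F)\ge f_1^d\int_D(\nu^t)^{\otimes d}(F)\,dt$. If $K\le cd$ with $c$ small, it follows that $|\varrho_0(F)|\le e^{-cd}\varrho_+(F)$. The marginals of $\varrho/\varrho(1)$ are therefore nonnegative and satisfy \eqref{eq:psd}.

Up to $o(1)$, their mean of $\phi(x_i)$ is the average of $\nu^t(\phi)$ against the weight $f(t)^d$ on $(0,\infty)$. The function $\nu^t(\phi)$ is positive and increasing there. The weight concentrates away from $0$, since $f(0)=1<f_1$. So this mean is bounded below.
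\end{proof}

\section{Conclusion}\label{sec:concl}
Zero-flux relaxations of the FPE recover the equilibrium marginals to any accuracy, at a level independent of the dimension, when the coupling matrix has spectral width below one. Several questions remain open. We do not know whether Theorem~\ref{thm:orig} holds without Assumption~\ref{as:row}, or with \eqref{eq:div} in place of \eqref{eq:flux}. Sharpness is proved for scalar bases in the original variables, and the normalization for $n\ge2$ may be improvable. Finally, like the analysis in \cite{CKL}, our results concern the continuous programs and do not include discretization error.

\end{document}
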